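\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\title[Right deviations for chiral non-Hermitian matrices]{Right deviation probabilities for extremal eigenvalues of large chiral non-Hermitian matrices with sharp sub-Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Phi$ and $\Xi$ be independent $(n+v)\times n$ matrices with i.i.d.\ real or complex sharp sub-Gaussian entries. We study the chiral non-Hermitian matrix with blocks $\Phi$ and $(\tau\Phi+\sqrt{1-\tau^2}\,\Xi)^*$. For every fixed $\tau\in[0,1]$ and every limit $\alpha\in[0,\infty]$ of $v/n$, we find the exponential rate of the right deviation probabilities of the spectral radius and of the rightmost eigenvalue. The rate is explicit and depends on the entries only through their being real or complex. When $\tau=0$ and all entries have the same sub-Gaussian law, this rate is valid at every level if and only if $\alpha=\infty$ or the law is sharp sub-Gaussian.
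\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 15B52

\section{Introduction}

Large deviations of the top eigenvalue of a Hermitian random matrix are by now well understood. The Gaussian rates were computed in \cite{BDG,MV}. Guionnet and Husson \cite{GH} proved that they persist for Wigner and Wishart matrices with sharp sub-Gaussian entries. Beyond this class the rate can depend on the entry law \cite{AGH,CDG}.

The non-Hermitian theory is more recent. Xu and Zeng \cite{XZ} treated the real and complex Ginibre ensembles, and Byun, Lee and Oh \cite{BLO} the elliptic Ginibre ensembles. Han \cite{Han} obtained the Ginibre rate for the spectral radius of a square i.i.d.\ matrix whose entries are either complex and sharp sub-Gaussian, or real and symmetric with moments dominated by the Gaussian ones.

This paper concerns the chiral ensemble, which Osborn \cite{Osborn} introduced as a model for quantum chromodynamics. Let $\F$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively. We call an $\F$-valued random variable $\xi$ \emph{standard} if
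$$\E\xi=0,\qquad \E(\re\bar u\xi)^2=|u|^2/\beta\quad(u\in\F),\qquad \E e^{c|\xi|^2}<\infty\ \text{ for some }c>0.$$
We call it \emph{sharp} (sub-Gaussian) if in addition
\begin{equation}\label{sharp}
\E\exp(\beta\re\bar u\xi)\le \exp(\beta|u|^2/2),\qquad u\in\F .
\end{equation}
Examples are the Gaussian laws and the uniform laws on $\{\pm1\}$, on $[-\sqrt3,\sqrt3]$, on $\{\pm1,\pm i\}$ and on the unit circle.

Let $v=v_n\ge0$ and $m=n+v$. Let $\Phi$ and $\Xi$ be independent $m\times n$ matrices, each with i.i.d.\ standard entries. The two entry laws may differ, but they do not depend on $n$. Fix $\tau\in[0,1]$ and set
$$\sigma=\sqrt{1-\tau^2},\qquad \Psi=\tau\Phi+\sigma\Xi,\qquad
\mathcal D=\frac1{\sqrt n}\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}.$$
Besides $v$ zeros, $\mathcal D$ has eigenvalues $\pm\zeta_1,\dots,\pm\zeta_n$, where the $\zeta_j^2$ are the eigenvalues of $\Psi^*\Phi/n$. For complex Gaussian entries this is Osborn's ensemble. Throughout we assume that $v/n\to\alpha\in[0,\infty]$, and we write
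$$\lambda_n=(n/m)^{1/2},\qquad \lambda=\lim_{n\to\infty}\lambda_n=(1+\alpha)^{-1/2}\in[0,1].$$

For complex Gaussian entries, the limiting spectrum was found in \cite{ABK}, and edge fluctuations were studied in \cite{AB,CJQ}. In the same setting and for $\tau=0$, Ma and Wang \cite[Theorem 1]{MW} proved that, for $x>1$,
\begin{equation}\label{MW}
\lim_{n\to\infty}\frac1n\log\PP\Big(\lambda_n\max_j|\zeta_j|^2\ge x\Big)
=-\alpha\log\frac{1+\alpha}{\alpha+\kappa}-2(\kappa-\log x-1).
\end{equation}
Here $\kappa>0$ solves $\kappa(\alpha+\kappa)=(1+\alpha)x^2$, and limits are taken when $\alpha\in\{0,\infty\}$. Ma and Meng \cite{MM} then obtained the same rate for the rightmost eigenvalue, again for complex Gaussian entries and $\tau=0$. Both proofs start from the explicit, rotation invariant eigenvalue density. We extend these two results to all $\tau$, to real matrices and to non-Gaussian entries.

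\subsection{Right deviation probabilities for $\max_j|\zeta_j|^2$ and $\max_j(\re\zeta_j)^2$}
Put $x_+=1+\tau^2+\lambda\tau$. For $x\ge x_+$ define
\begin{equation}\label{defs}
\begin{gathered}
y(x)=\tau+\lambda x,\qquad
t(x)=\frac{(1-\lambda^2)\sigma^2+\sqrt{(1-\lambda^2)^2\sigma^4+4y(x)^2}}{2},\\
\theta(x)=\frac{x+\lambda\tau}{\tau y(x)+t(x)},\qquad
p(x)=\frac{2}{x+\lambda\tau+\sqrt{(x-\lambda\tau)^2-4\tau^2}},
\end{gathered}
\end{equation}
and
$$I(x)=I_{\alpha,\tau}(x)=2\int_{x_+}^x\big(\theta(r)-p(r)\big)\,dr.$$
Lemma \ref{rate} gives $I$ in closed form and shows that it is positive for $x>x_+$.

\begin{thm}\label{main}
Let $\tau\in[0,1]$ and $\alpha\in[0,\infty]$. Suppose that the entries of $\Phi$ and $\Xi$ are sharp. Then, for every $x>x_+$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac1n\log\PP\Big(\lambda_n\max_{1\le j\le n}|\zeta_j|^2\ge\frac{\tau}{\lambda_n}+x\Big)=-\frac\beta2\,I_{\alpha,\tau}(x).
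\end{equation}
The same limit holds with $(\re\zeta_j)^2$ in place of $|\zeta_j|^2$.
\end{thm}

\begin{rmk}
For $\tau=0$ we have $\kappa=x^2/t(x)$, and \eqref{limit} with $\beta=2$ is \eqref{MW}. For $\tau=1$ we get $I'(x)=\sqrt{(x-\lambda)^2-4}/(1+\lambda x)$; when $\alpha<\infty$ this is the Wishart rate of \cite{MV,GH}. For $\alpha=\infty$ we get the rate of \cite{BLO} for the elliptic ensemble with parameter $\tau^2$. For $0<\tau<1$ we know of no earlier proof of \eqref{limit}, even for Gaussian entries.
\end{rmk}

\subsection{The range of validity of the Gaussian rate}
For $\tau=0$ we can say exactly which sub-Gaussian laws have the Gaussian rate.

\begin{thm}\label{iff}
Let $\tau=0$, and suppose that all entries of $\Phi$ and $\Xi$ have the same standard law. Then \eqref{limit} holds for every $x>1$ if and only if $\alpha=\infty$ or the law is sharp. If $\alpha<\infty$ and the law is not sharp, then for all sufficiently large $x$ the lower limit of the left side of \eqref{limit} is strictly larger than $-\frac\beta2I_{\alpha,0}(x)$.
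\end{thm}

\begin{rmk}
Theorem 1 of \cite{MW} also gives the left deviation probabilities, at speed $n^2$. We do not treat them, and they are not universal. Indeed, let $\tau=0$, $\alpha<\infty$ and $m$ be even, and take entries uniform on $\{\pm1,\pm i\}$. Then $\Psi^*\Phi=0$ with probability at least $4^{-2nm}$, whereas the Gaussian left rate diverges as $x\downarrow0$.

Also, \cite{MW,MM} build the two blocks as $\sqrt{1+\tau}P\pm\sqrt{1-\tau}Q$. For Gaussian $P,Q$ this agrees in law with our construction, up to normalization. For non-Gaussian $P,Q$ it is a different model, which we do not cover.
\end{rmk}

The closest work in method is \cite{Han}. As there, we average over approximate eigenvectors, compare the average with a regularized determinant, and obtain the lower bound by a sequential change of measure. Separating the large coordinates of a vector from the small ones, and tilting a block of side of order $\sqrt n$, are ideas from \cite{AGH,CDG}.

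Our matrix $\Psi^*\Phi$ is quadratic in the entries, and $m/n$ may diverge arbitrarily fast. Two further steps deal with this. First, a Fourier representation reduces the upper bound to an inequality for a single row, in which the possible gain from large coordinates is cancelled by a loss of volume. Second, we pass from a small singular value to a true eigenvalue by showing that the only alternative costs twice the rate. No outlier theorem for the tilted matrix is then needed.

Section 2 collects preliminary lemmas. Section 3 proves the upper bound in Theorem \ref{main}. Section 4 proves the lower bound and Theorem \ref{iff}. Two longer proofs are given in the appendix.

\section{Preliminaries}

We work with the centered matrix
$$M=\frac{\Psi^*\Phi-\tau mI_n}{\sqrt{nm}}=\frac1{\sqrt{nm}}\sum_{i=1}^m(\psi_i^*\phi_i-\tau I_n).$$
Here $\phi_i,\chi_i,\psi_i$ are the rows of $\Phi,\Xi,\Psi$, and $\phi,\chi,\psi$ denotes a generic triple of rows. The numbers $\lambda_n\zeta_j^2-\tau/\lambda_n$ are the eigenvalues of $M$. For row vectors we write $\langle b,b'\rangle=b\,b'^*$. The letters $c,C$ denote positive constants independent of $n$. A sequence of events is \emph{negligible} if its probabilities $p_n$ satisfy $n^{-1}\log p_n\to-\infty$.

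Let $\mathcal E$ be the convex hull of the ellipse $\{\lambda\tau+s+\tau^2/s:|s|=1\}$. Each $z\notin\mathcal E$ can be written uniquely as $z=\lambda\tau+s+\tau^2/s$ with $|s|>1$. Set
$$p(z)=\frac1{s+\lambda\tau},\qquad
U(z)=\log|s+\lambda\tau|+\frac1{\lambda^2}\re\Big(\frac{\lambda\tau}s-\log\Big(1+\frac{\lambda\tau}s\Big)\Big),$$
where the last term is $\re\,\tau^2/(2s^2)$ if $\lambda=0$. This $p$ agrees with \eqref{defs}. Differentiation gives $dU=\re(p\,dz)$, and $U(z)-\log|z|\to0$ at infinity.

For $\theta\in\mathbb C$ let $\omega(\theta)=2\tau\lambda\re\theta+\sigma^2\lambda^2|\theta|^2$. When $\omega(\theta)<1$, let
$$\Lambda(\theta)=\begin{cases}
2-\dfrac{2\tau\re\theta}{\lambda}-\alpha\log\dfrac{1-\omega(\theta)}{1-\lambda^2},&\lambda>0,\\[2mm]
1+\sigma^2|\theta|^2+2\tau^2(\re\theta)^2,&\lambda=0.
\end{cases}$$
The term with the factor $\alpha$ is read as zero if $\alpha=0$. Define $\omega_n,\Lambda_n$ in the same way with $\lambda_n,v/n$ in place of $\lambda,\alpha$. Then $\Lambda_n(\theta)\to\Lambda(\theta)$. We call $\theta$ \emph{admissible} if $\omega(\theta)<1$ and $\omega_n(\theta)\ge0$ for all large $n$. Finally, for $x\ge x_+$ put
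$$Q(x)=\begin{cases}2\theta(x)y(x)/\lambda-2-\alpha\log t(x),&\lambda>0,\\ x^2/(1+\tau^2)-1,&\lambda=0.\end{cases}$$

\begin{lem}\label{rate}
Let $x\ge x_+$, and write $y,t,\theta$ for $y(x),t(x),\theta(x)$.
\begin{enumerate}
\item $y=t(\tau+\sigma^2\lambda\theta)$ and $t(1-\omega(\theta))=1-\lambda^2$.
\item $Q(x)=\sup\{2\theta_0x-\Lambda(\theta_0):\theta_0>0,\ \omega(\theta_0)<1\}$.
\item $I(x)=Q(x)-2U(x)$, and $I$ is strictly increasing on $[x_+,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\lambda=0$, then $y=\tau$, $t=1$ and $\theta=x/(1+\tau^2)$, so (1) and (2) are immediate. Let $\lambda>0$. By definition,
$$t^2-(1-\lambda^2)\sigma^2t=y^2,\qquad \lambda\theta(\tau y+t)=y-\tau(1-\lambda^2).$$
Hence $(\tau+\sigma^2\lambda\theta)(\tau y+t)=y+\tau y^2/t$, which is the first identity. It gives $t\omega(\theta)=\lambda\theta(\tau t+y)$. The second identity then follows from
$$(y-\tau(1-\lambda^2))(\tau t+y)=(t-1+\lambda^2)(\tau y+t).$$
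For $\lambda<1$ the function in (2) is concave. By (1), its derivative vanishes at $\theta$ and its value there is $Q(x)$. For $\lambda=1$ it is affine and increasing, and $\omega(\theta)=1$. This proves (2).

It follows that $Q$ is convex with $Q'=2\theta(\cdot)$, so $\theta(\cdot)$ is nondecreasing. At $x_+$ we have
$$s=1,\qquad y=(1+\lambda\tau)(\lambda+\tau),\qquad t=(1+\lambda\tau)^2,\qquad \theta=p=(1+\lambda\tau)^{-1}.$$
Substitution gives $Q(x_+)=2U(x_+)$. Since $U'=p$ is strictly decreasing, (3) follows.
\end{proof}

The next lemma says that the cheapest place for an extreme eigenvalue is the positive axis. For $x>x_+$ let
$$\mathcal S(x)=\begin{cases}
\{z:|z|\ge x\},&\tau=0,\\
\{z:|\tau+\lambda z|\ge\tau+\lambda x\},&0<\tau<1,\ \lambda>0,\\
\{z:\re z\ge x\},&0<\tau<1,\ \lambda=0,\\
[x,\infty),&\tau=1.\end{cases}$$

\begin{lem}\label{rotate}
The set $\mathcal S(x)$ is disjoint from $\mathcal E$. For $z\in\mathcal S(x)$ and $\gamma>0$ there is an admissible $\theta$, real if $z$ is real, such that
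$$2\re(\bar\theta z)-\Lambda(\theta)-2U(z)\ge I(x)-\gamma.$$
\end{lem}

\begin{proof}
The case $\tau=1$ follows from Lemma \ref{rate}. So does the case $\tau=0$, by rotation invariance. Let $0<\tau<1$. We use
\begin{equation}\label{ims}
-\im\frac1s=\frac{\im z}{|s|^2-\tau^2},\qquad |s|^2-\tau^2\ge\sigma^2 .
\end{equation}

Suppose that $\lambda=0$. Then $\mathcal E\subset\{\re z\le x_+\}$. Take $\theta=\re z/(1+\tau^2)+i\im z/\sigma^2$, which is admissible because $\re\theta>0$. We have
$$2\re(\bar\theta z)-\Lambda(\theta)=Q(\re z)+(\im z)^2/\sigma^2.$$
Integrating $dU$ along a vertical segment and using \eqref{ims}, we get $2U(z)-2U(\re z)\le(\im z)^2/\sigma^2$. The expression in the lemma is therefore at least $I(\re z)\ge I(x)$.

Suppose that $\lambda>0$, and put $y=\tau+\lambda z=(s+\lambda\tau)(\lambda+\tau/s)$. The factorization shows that $|y|\le\tau+\lambda x_+$ on $\mathcal E$, which gives disjointness. Define $x'\ge x$ by $\tau+\lambda x'=|y|$. Choose $\theta_0>0$ with $\omega(\theta_0)<1$ and $2\theta_0x'-\Lambda(\theta_0)\ge Q(x')-\gamma$, and set
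$$\theta=\Big(\theta_0+\frac\tau{\sigma^2\lambda}\Big)\frac y{|y|}-\frac{\tau}{\sigma^2\lambda}.$$
Then $\omega(\theta)=\omega(\theta_0)\in(0,1)$, so $\theta$ is admissible, and
\begin{equation}\label{gain}
2\re(\bar\theta z)-\Lambda(\theta)=2\theta_0x'-\Lambda(\theta_0)+\frac{2\tau(|y|-\re y)}{\sigma^2\lambda^2}.
\end{equation}
Along the circle on which $|y|$ is constant, $py=\lambda+\tau/s$ and \eqref{ims} give
$$\frac{dU}{d\arg y}=-\frac{\im(py)}{\lambda}=\frac{\tau\im y}{\lambda^2(|s|^2-\tau^2)}.$$
Hence $2U(z)-2U(x')$ is at most the last term of \eqref{gain}. Since $I(x')\ge I(x)$, the lemma follows.
\end{proof}

We also need two standard norm bounds \cite[Chapters 2 and 4]{Ver}. An $m\times n$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt m+u)$ with probability at least $1-2e^{-u^2}$. Next, for unit vectors $a,a'$, the quantity $\sqrt{nm}\,a^*Ma'$ is a sum of $m\ge n$ i.i.d.\ centered, uniformly sub-exponential variables. Bernstein's inequality and a net argument give
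\begin{equation}\label{norm}
\PP(\|M\|>K)\le e^{-cKn}\qquad\text{for all large }K.
\end{equation}

For $k\in\{1,2\}$ and $T\in\F^{k\times k}$, let $\cL_T$ be the operator $A\mapsto MA-AT$ on $\F^{n\times k}$, equipped with the Hilbert--Schmidt norm. For $\gamma>0$ put
$$D_n(T,\gamma)=\frac1n\log\det(\cL_T^*\cL_T+\gamma).$$
The following lemma does not require sharpness. It is proved in the appendix.

\begin{lem}\label{det}
Suppose that the eigenvalues $z_1,\dots,z_k$ of $T$ lie outside $\mathcal E$. There are numbers $D(T,\gamma)$, decreasing to $2\sum_iU(z_i)$ as $\gamma\downarrow0$, such that $\{|D_n(T,\gamma)-D(T,\gamma)|>\delta\}$ is negligible for all $\gamma,\delta>0$.
\end{lem}

Let $\mathcal V_k=\{A\in\F^{n\times k}:A^*A=I_k\}$, and let $\nu$ be the uniform probability measure on $\mathcal V_k$. Define the event
$$\mathcal A(T,\delta)=\{\|MA-AT\|_{\HS}\le\delta\text{ for some }A\in\mathcal V_k\}.$$
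In particular, for $k=1$, $\mathcal A(x,\varepsilon)$ says that $M-x$ has a singular value at most $\varepsilon$. The last lemma of this section is deterministic.

\begin{lem}\label{dich}
Given $K,\delta,\eta>0$, there is $\varepsilon>0$, independent of $n$, with the following property. If $x\in\mathbb R$, $\|M\|\le K$ and $\mathcal A(x,\varepsilon)$ occurs, then at least one of the following holds:
\begin{enumerate}
\item $M$ has an eigenvalue within distance $\delta$ of $x$;
\item $\mathcal A(T,2\eta)$ occurs for some $T=\left(\begin{smallmatrix}x&b\\0&x\end{smallmatrix}\right)$ with $b\in\F$, $|b|\le K$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\varepsilon\le\eta$ and a unit vector $a$ with $\|(M-x)a\|\le\varepsilon$. In the decomposition $\F a\oplus a^\perp$,
$$M-x=\begin{pmatrix}e_0&r^*\\ e&B\end{pmatrix},\qquad |e_0|,\|e\|\le\varepsilon,\quad\|r\|\le K.$$
If $\|Ba'\|\le\eta$ for some unit vector $a'\perp a$, then (2) holds with $A=(a,a')$ and $b=r^*a'$.

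Otherwise $\|(B-w)^{-1}\|\le2/\eta$ for all complex $w$ with $|w|\le\delta'=\min(\delta,\eta/2)$. For such $w$,
$$\det(M-x-w)=\det(B-w)\big(e_0-w-r^*(B-w)^{-1}e\big).$$
If $\varepsilon(1+2K/\eta)<\delta'$, Rouch\'e's theorem gives a zero in $|w|<\delta'$, and (1) holds.
\end{proof}

\section{The upper bound}

From here until the end of Section \ref{lowerproof} we assume that
\begin{equation}\label{hyp}
\text{either both entry laws are sharp, or }\tau=0\text{ and }\alpha=\infty.
\end{equation}
This will prove Theorem \ref{main} and the sufficiency part of Theorem \ref{iff} together.

Fix $k\in\{1,2\}$, an admissible $\theta$, and $\Theta\in\F^{k\times k}$ such that
\begin{equation}\label{Theta}
\Theta+\Theta^*=2(\re\theta)I_k,\qquad\Theta^*\Theta=|\theta|^2I_k.
\end{equation}
For $A\in\mathcal V_k$ and $Y\in\F^{n\times k}$ with $A^*Y=0$, define
$$L(A,Y)=\E\exp\Big(\beta\lambda_n\big[\re\langle\phi A,\psi A\Theta\rangle-k\tau\re\theta+i\re\langle\phi A,\psi Y\rangle\big]\Big).$$
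Since the rows are independent,
\begin{equation}\label{rows}
\E\exp\big(\beta n\re\Tr\Theta^*A^*MA+i\beta n\re\Tr Y^*MA\big)=L(A,Y)^m.
\end{equation}

Write $A_j,Y_j$ for the rows of $A,Y$. For $J\subset\{1,\dots,n\}$, let
$$E_J=\{w\in\F^n:A^*w=0,\ w_j=0\text{ for }j\in J\}.$$
Let $Y^J$ be obtained by projecting the columns of $Y$ orthogonally onto $E_J$, and put
$$G_J=\sum_{j\notin J}A_j^*A_j\le I_k,\qquad H_J=(Y^J)^*Y^J.$$
The next lemma is the only place where \eqref{hyp} is used directly.

\begin{lem}\label{row}
For large $n$ we have $|L(A,Y)|^m\le e^{Cn}$ for all $A,Y$. Moreover, let $R,\delta>0$, $\|Y\|_{\HS}\le R$ and $J=\{j:|A_j|+|Y_j|>\delta\}$. Then, uniformly in $A$ and $Y$,
$$|L(A,Y)|^m\le\exp\Big(\frac{\beta nk}2(\Lambda(\theta)-2)+C_R\delta n+o(n)\Big)\,(\det G_J\det H_J)^{-\beta n/2}.$$
\end{lem}

\begin{proof}
Write $b=\phi A$ and $\omega_n=\omega_n(\theta)$. We first treat sharp entries.

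\emph{Step 1: integrability.} By \eqref{sharp} and \eqref{Theta}, integration over $\chi$ gives
\begin{equation}\label{chi}
\E\big[\exp(\beta\lambda_n\re\langle b,\psi A\Theta\rangle)\,\big|\,\phi\big]\le\exp(\beta\omega_n|b|^2/2).
\end{equation}
If $g$ is a standard Gaussian row vector in $\F^k$, then
\begin{equation}\label{lin}
\exp(\beta\omega_n|b|^2/2)=\E_g\exp(\beta\sqrt{\omega_n}\re\langle b,g\rangle).
\end{equation}
Using \eqref{sharp} for $\phi$, we see that the expectation of \eqref{chi} is at most $(1-\omega_n)^{-\beta k/2}$. Thus
$$\log|L|\le\frac{\beta k}2\big(-2\lambda_n\tau\re\theta-\log(1-\omega_n)\big)\le C\lambda_n^2.$$
As $m\lambda_n^2=n$, this proves the first claim.

The same argument applies to $q\theta$ and $q\Theta$ for $q>1$ close to $1$. So the integrand in $L$ is bounded in $L^q$. This remains true if some entries are replaced by Gaussians or multiplied by numbers in $[0,1]$, because the inequality \eqref{sharp} is preserved.

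\emph{Step 2: Gaussian replacement.} Replace the pairs of coordinates of $(\phi,\chi)$ with index $j\notin J$ by independent standard Gaussians, one index at a time. Put $w_j=|A_j|+|Y_j|$ and $S=|\phi A|+|\chi A|+|\phi Y|+|\chi Y|$.

The exponent in $L$ is $\lambda_n$ times a polynomial of degree two in the real coordinates of the $j$th pair. The first derivatives of this polynomial are $O(w_jS)$ and its second derivatives are $O(w_j^2)$. Hence the third derivatives of the integrand are bounded by $C_R\lambda_n^2w_j^3(1+S^3)$ times its modulus. The first two moments of the pair match the Gaussian ones, and all moments of $S$ are bounded. By Taylor's formula with integral remainder, H\"older's inequality and Step 1, the total change in $L$ is at most
$$C_R\lambda_n^2\sum_{j\notin J}w_j^3\le C_R'\lambda_n^2\delta.$$

After the replacement, $\psi Y^J$ is Gaussian with covariance $H_J$. It is independent of $(\phi A,\chi A,\psi(Y-Y^J))$, since the columns of $A$ and of $Y-Y^J$ are orthogonal to $E_J$. We integrate it out and then take absolute values. With $V=\lambda_n^2H_J$, this gives
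\begin{equation}\label{after}
|L|\le e^{-\beta\lambda_nk\tau\re\theta}\,\E\exp\Big(\beta\lambda_n\re\langle b,\psi A\Theta\rangle-\frac\beta2bVb^*\Big)+C_R\lambda_n^2\delta .
\end{equation}
In this expectation, $b$ is the sum of a Gaussian vector with covariance $G_J$ and an independent vector.

\emph{Step 3: the large coordinates.} Let $V'=V^{1/2}G_JV^{1/2}\le V$. We claim that, for every row vector $h\in\F^k$,
\begin{equation}\label{chern}
\E\exp\Big(\beta\re\langle b,h\rangle-\frac\beta2bVb^*\Big)\le\det(I_k+V')^{-\beta/2}\exp\Big(\frac\beta2h(I_k+V)^{-1}h^*\Big).
\end{equation}
Indeed, with $h_0=h(I_k+V)^{-1}$,
$$2\re\langle b,h\rangle-bVb^*=2\re\langle b,h_0\rangle+h_0Vh_0^*-(b-h_0)V(b-h_0)^*.$$
The weight $e^{\beta\re\langle b,h_0\rangle}$ has expectation at most $e^{\beta|h_0|^2/2}$. Under the law tilted by this weight, $b$ is still a Gaussian vector with covariance $G_J$ plus an independent vector. The tilted expectation of $\exp(-\frac\beta2(b-h_0)V(b-h_0)^*)$ is therefore at most $\det(I_k+V')^{-\beta/2}$. This proves \eqref{chern}.

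Now apply \eqref{chi}, \eqref{lin} and \eqref{chern}, and integrate over $g$. The expectation in \eqref{after} is at most
\begin{align*}
&\det(I_k+V')^{-\beta/2}\det\big(I_k-\omega_n(I_k+V)^{-1}\big)^{-\beta/2}\\
&\qquad\le\det\big((1-\omega_n)I_k+V'\big)^{-\beta/2},
\end{align*}
where we used $V'\le V$ and $0\le\omega_n<1$. The right side is bounded below by a constant $c_R>0$. So the additive error in \eqref{after} contributes a factor at most $e^{C_R\delta n}$ to $|L|^m$.

Maximizing over $u$ shows that, for all $u>0$,
$$-\frac{2\tau\re\theta}{\lambda_n}-\frac1{\lambda_n^2}\log(1-\omega_n+\lambda_n^2u)\le\Lambda_n(\theta)-2-\log u.$$
Apply this to the $k$ eigenvalues of $V'/\lambda_n^2$, whose product is $\det G_J\det H_J$. The second claim follows.

\emph{Step 4: the case $\tau=0$, $\alpha=\infty$.} Now $\lambda_n\to0$, and $\re\langle b,\chi A\Theta\rangle$ is centered and uniformly sub-exponential. So the conclusions of Step 1 hold for large $n$ without sharpness, and Step 2 is unchanged. By Taylor expansion, the expectation in \eqref{after} equals
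$$1+\frac\beta2\lambda_n^2(k|\theta|^2-\Tr H_J)+O_R(\lambda_n^3).$$
It remains to note that $\Lambda(\theta)=1+|\theta|^2$ and $\Tr H_J\ge k+\log(\det G_J\det H_J)$.
\end{proof}

Write $\Pi_A=I_n-AA^*$.

\begin{lem}\label{annealed}
For $\varepsilon>0$ and $h\in\mathbb R$,
\begin{multline*}
\limsup_{n\to\infty}\frac1n\log\int\PP\big(\|\Pi_AMA\|_{\HS}^2\le k\varepsilon^2,\ \re\Tr\Theta^*A^*MA\ge h\big)\,d\nu(A)\\
\le\frac\beta2\big(k\log\varepsilon^2-2h+k\Lambda(\theta)\big).
\end{multline*}
\end{lem}

\begin{proof}
Given $A$, let $Y$ be $\Pi_A$ times an independent $n\times k$ Gaussian matrix with i.i.d.\ entries of variance $1/(n\varepsilon^2)$. Then
$$\E_Y\exp(i\beta n\re\Tr Y^*MA)=\exp\big(-\beta n\|\Pi_AMA\|_{\HS}^2/(2\varepsilon^2)\big).$$
By Markov's inequality and \eqref{rows}, the integral in the lemma is at most
\begin{equation}\label{markov}
e^{\beta nk/2-\beta nh}\,\E_{A,Y}|L(A,Y)|^m.
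\end{equation}
By the first claim of Lemma \ref{row}, the event $\|Y\|_{\HS}>R$ contributes at most $e^{Cn-c\varepsilon^2R^2n}$ to the expectation. We fix $R$ so large that this contribution can be ignored.

On the complementary event, $|J|\le\ell:=\lceil2(k+R^2)/\delta^2\rceil$. Put $r=\beta(n-\ell-2k)/2$. Take the geometric mean of the two bounds of Lemma \ref{row}, with weight $2r/(\beta n)=1-O(1/n)$ on the second. The remaining part of the expectation is then at most
$$\exp\Big(\frac{\beta nk}2(\Lambda(\theta)-2)+C_R\delta n+o(n)\Big)\sum_{|J|\le\ell}\E_{A,Y}(\det G_J\det H_J)^{-r}.$$

If $N$ is a standard Gaussian $d\times k$ matrix, the Bartlett decomposition gives
\begin{equation}\label{bart}
\E\det(N^*N)^{-r}=\prod_{i=1}^k\Big(\frac\beta2\Big)^{r}\frac{\Gamma(\beta(d-i+1)/2-r)}{\Gamma(\beta(d-i+1)/2)}.
\end{equation}
Uniformly for $n-\ell-k\le d\le n$, this is $(e/n)^{\beta nk/2}n^{O(1)}$ by Stirling's formula.

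Fix $J$. Given $A$, the matrix $n\varepsilon^2H_J$ has the law of $N^*N$ with $d=\dim E_J$, and $d$ is in the above range. Hence
$$\E_Y(\det H_J)^{-r}\le(e\varepsilon^2)^{\beta nk/2}n^{O(1)}.$$
Next write $A=N(N^*N)^{-1/2}$ with $d=n$, so that $A$ is independent of $N^*N$. If $N'$ is $N$ with the rows in $J$ removed, then $\det(N'^*N')=\det G_J\det(N^*N)$. Thus $\E(\det G_J)^{-r}$ is a ratio of two expressions \eqref{bart}, and it is $n^{O(1)}$.

There are only polynomially many sets $J$. Insert these estimates in \eqref{markov} and let $\delta\downarrow0$.
\end{proof}

\begin{lem}\label{frame}
Suppose that the eigenvalues $z_1,\dots,z_k$ of $T\in\F^{k\times k}$ lie outside $\mathcal E$. Then
\begin{multline*}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\log\PP(\mathcal A(T,\delta))\\
\le-\frac\beta2\Big(2\re\Tr\Theta^*T-k\Lambda(\theta)-2\sum_{i=1}^kU(z_i)\Big).
\end{multline*}
\end{lem}

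\begin{proof}
Let $\varepsilon$ be small, and suppose that $\|\cL_TA_0\|_{\HS}\le\varepsilon^2$ for some $A_0\in\mathcal V_k$. Consider the ellipsoid
$$\{A_0+\Delta:\ \|\cL_T\Delta\|_{\HS}^2+\varepsilon\|\Delta\|_{\HS}^2\le k\varepsilon^2\}.$$
It lies in the ball of radius $\sqrt k(1+\sqrt\varepsilon)$ about the origin, and it occupies the fraction
\begin{equation}\label{frac}
\big(\varepsilon/(1+\sqrt\varepsilon)\big)^{\beta nk}\exp\big(-\beta nD_n(T,\varepsilon)/2\big)
\end{equation}
of the volume of that ball.

Write a point of the ellipsoid in polar form $AP$, with $A\in\mathcal V_k$ and $P>0$. Then $\|P-I_k\|\le\sqrt{k\varepsilon}$ and $MA-APTP^{-1}=\cL_T(AP)P^{-1}$. Consequently, with $C$ depending only on $T$ and $\Theta$,
\begin{equation}\label{good}
\begin{gathered}
\|\Pi_AMA\|_{\HS}^2\le k\varepsilon^2(1+C\sqrt\varepsilon),\\
\re\Tr\Theta^*A^*MA\ge\re\Tr\Theta^*T-C\sqrt\varepsilon.
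\end{gathered}
\end{equation}
The polar factor of a uniform point of the ball has law $\nu$. So on $\mathcal A(T,\varepsilon^2)$, the set of $A$ satisfying \eqref{good} has $\nu$-measure at least \eqref{frac}.

By Lemma \ref{det}, $D_n(T,\varepsilon)\le D(T,\varepsilon)+\varepsilon$ outside a negligible event. Take expectations and apply Lemma \ref{annealed}. The terms in $\log\varepsilon$ cancel, and the result follows as $\varepsilon\downarrow0$.
\end{proof}

Since $\mathcal A(T',\delta)\subset\mathcal A(T,\delta+\|T-T'\|_{\HS})$, a finite covering extends Lemma \ref{frame} to compact sets. Namely, suppose that the left side in Lemma \ref{frame} is strictly less than $-c_0$ for every $T$ in a compact set $\mathcal T$. Then there is $\delta>0$ such that
\begin{equation}\label{cover}
\limsup_{n\to\infty}\frac1n\log\PP\Big(\bigcup_{T\in\mathcal T}\mathcal A(T,\delta)\Big)\le-c_0.
\end{equation}

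\subsection{Proof of the upper bound in Theorem \ref{main}}
By \eqref{norm}, we may restrict to $\|M\|\le K$ for a large $K$. The event in \eqref{limit} then says that $M$ has an eigenvalue $z$ with
$$|z|\le K,\qquad|\tau/\lambda_n+z|\ge\tau/\lambda_n+x.$$
Every limit point of such numbers, as $n\to\infty$, lies in $\mathcal S(x)$. For $\tau=1$ this uses the positivity of $\Phi^*\Phi$.

Let $\mathcal T_1=\{z\in\mathcal S(x)\cap\F:|z|\le K\}$. If $\F=\mathbb R$, let $\mathcal T_2$ be the set of real $2\times2$ matrices $T$ with $\|T\|\le K$ whose eigenvalues are $z,\bar z$ for some $z\in\mathcal S(x)$. If $\F=\mathbb C$, let $\mathcal T_2$ be empty. Both sets are compact.

An eigenvalue in $\F$ has an eigenvector in $\mathcal V_1$. A non-real eigenvalue of a real matrix gives an invariant plane, hence $MA=AT$ with $A\in\mathcal V_2$ and $\|T\|\le K$. By compactness, for every $\delta>0$ and all large $n$, our event is contained in the union of the events $\mathcal A(T,\delta)$ over $T\in\mathcal T_1\cup\mathcal T_2$.

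For $z\in\mathcal T_1$, take $\Theta=\theta$ from Lemma \ref{rotate}. Lemma \ref{frame}, with $\gamma\downarrow0$, gives the exponent $-\frac\beta2I(x)$. For $T\in\mathcal T_2$ we have
$$4(\im z)^2=-4T_{12}T_{21}-(T_{11}-T_{22})^2\le(T_{12}-T_{21})^2.$$
Take $\theta$ from Lemma \ref{rotate}, and let
$$\Theta=(\re\theta)I_2\pm(\im\theta)\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then \eqref{Theta} holds, and for one choice of sign $\Tr\Theta^*T\ge2\re(\bar\theta z)$. Since $U(\bar z)=U(z)$, Lemma \ref{frame} gives the exponent $-\beta I(x)$.

By \eqref{cover}, the upper limit in \eqref{limit} is at most $-\frac\beta2I(x)$. The same bound holds for $(\re\zeta_j)^2\le|\zeta_j|^2$. \qed

\section{The lower bound}

Fix $x>x_+$, and write $y,t,\theta$ for $y(x),t(x),\theta(x)$. Put
$$\mathcal H=Q(x)+1-\log t.$$
We split the rows into blocks, and use each block to push the partial sum of $Ma$ towards the line spanned by $a$. The next lemma gives the cost of one block. It does not require sharpness, and its proof is in the appendix.

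\begin{lem}\label{block}
Fix an integer $B\ge1$, a number $d\ge0$ and a positive sequence $w_n\to0$. There is a sequence $w_n'\to0$ such that the following holds for all large $n$. Let $a,e\in\F^n$ be orthonormal with $\|a\|_\infty,\|e\|_\infty\le w_n$, and let $|N-m/B|\le1$. Put
$$W=\frac1{\sqrt{nm}}\sum_{i=1}^N(\psi_i^*\phi_ia-\tau a),$$
and let $W'$ be the component of $W$ orthogonal to $a$ and $e$. Then
$$\Big|a^*W-\frac xB\Big|+\Big|e^*W+\frac dB\Big|+\Big|\|W'\|^2-\frac tB\Big|+\|W\|_\infty\le w_n'$$
with probability at least $\exp\big(-\frac{\beta n}{2B}(\mathcal H+d^2/t)-nw_n'\big)$.
\end{lem}

\begin{lem}\label{pseudo}
For every $\varepsilon>0$,
$$\liminf_{n\to\infty}\frac1n\log\PP(\mathcal A(x,\varepsilon))\ge-\frac\beta2I(x).$$
\end{lem}

\begin{proof}
Let $a$ be a unit vector with $\|a\|_\infty\le n^{-1/4}$. Split the rows into $B$ blocks of nearly equal size, and let $S_j$ be the contribution of the first $j$ blocks to $Ma$. Fix $q>1$, and define
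$$r_0=0,\qquad d_j=\frac{r_j}{q-j/B},\qquad r_{j+1}^2=\Big(r_j-\frac{d_j}B\Big)^2+\frac tB.$$

We apply Lemma \ref{block} to the blocks in turn, each time conditioning on the earlier ones. In block $j+1$ we use $d=d_j$ and $e=\Pi_aS_j/\|\Pi_aS_j\|$. In the first block, $e$ is any unit vector orthogonal to $a$ with $\|e\|_\infty=O(n^{-1/2})$. By induction, as long as the events of Lemma \ref{block} occur,
$$a^*S_j=jx/B+o(1),\qquad\|\Pi_aS_j\|=r_j+o(1),\qquad\|S_j\|_\infty=o(1).$$
Since $r_j>0$ for $j\ge1$, the next vector $e$ satisfies $\|e\|_\infty=o(1)$, and the induction continues. Thus, uniformly in $a$, we have $\|(M-x)a\|=r_B+o(1)$ with probability at least
$$\exp\Big(-\frac{\beta n}2\Big(\mathcal H+\frac1{Bt}\sum_{j<B}d_j^2\Big)-o(n)\Big).$$

The recursion for $r_j^2$ is a consistent one-step scheme for the equation $\rho'(u)=t-2\rho(u)/(q-u)$ on $[0,1]$, with $\rho(0)=0$. The solution is $\rho(u)=tu(q-u)/q$. As $B\to\infty$, we therefore have $r_B^2\to t(1-1/q)$ and
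$$\frac1{Bt}\sum_{j<B}d_j^2\longrightarrow\int_0^1\frac{u\,du}{q(q-u)}=\log\frac q{q-1}-\frac1q.$$
Let $\varepsilon^2<t$, and let $t(1-1/q)$ increase to $\varepsilon^2$. Since $\nu(\|a\|_\infty\le n^{-1/4})\to1$, we obtain
\begin{multline}\label{ball}
\liminf_{n\to\infty}\frac1n\log\E\,\nu\{a:\|(M-x)a\|\le\varepsilon\}\\
\ge-\frac\beta2\Big(Q(x)-\log\varepsilon^2+\frac{\varepsilon^2}t\Big).
\end{multline}

The set in \eqref{ball} is empty unless $\mathcal A(x,\varepsilon)$ occurs. For $\gamma>0$, the segments joining its points to the origin lie in the ellipsoid
$$\{w:\|(M-x)w\|^2+\gamma\|w\|^2\le\varepsilon^2+\gamma\}.$$
So its $\nu$-measure is at most $(\varepsilon^2+\gamma)^{\beta n/2}e^{-\beta nD_n(x,\gamma)/2}$. By Lemma \ref{det}, $D_n(x,\gamma)\ge2U(x)-\gamma$ outside a negligible event. Comparing with \eqref{ball} and letting $\gamma\downarrow0$ gives
$$\liminf_{n\to\infty}\frac1n\log\PP(\mathcal A(x,\varepsilon))\ge-\frac\beta2\Big(I(x)+\frac{\varepsilon^2}t\Big).$$
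The left side is nondecreasing in $\varepsilon$, so the term $\varepsilon^2/t$ can be dropped.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{main}}\label{lowerproof}
By \eqref{norm}, choose $K$ such that $\PP(\|M\|>K)\le e^{-\beta nI(x)}$. Let $\mathcal T$ be the compact set of matrices $\left(\begin{smallmatrix}x&b\\0&x\end{smallmatrix}\right)$ with $b\in\F$, $|b|\le K$. Apply Lemma \ref{frame} with $k=2$ and $\Theta=\theta_0I_2$, and optimize over $\theta_0$ by Lemma \ref{rate}. This gives the exponent $-\beta I(x)$ for every $T\in\mathcal T$. Since $I(x)>0$, \eqref{cover} provides $\eta>0$ such that
$$\limsup_{n\to\infty}\frac1n\log\PP\Big(\bigcup_{T\in\mathcal T}\mathcal A(T,2\eta)\Big)\le-\frac{3\beta}4I(x).$$
Given $\delta>0$, take $\varepsilon$ from Lemma \ref{dich}. By Lemma \ref{pseudo}, both the event just estimated and the event $\|M\|>K$ are exponentially less likely than $\mathcal A(x,\varepsilon)$. Therefore
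\begin{equation}\label{near}
\liminf_{n\to\infty}\frac1n\log\PP(M\text{ has an eigenvalue within }\delta\text{ of }x)\ge-\frac\beta2I(x).
\end{equation}

Apply \eqref{near} with $x+\delta$ in place of $x$. On that event, $\lambda_n\re(\zeta_j^2)\ge\tau/\lambda_n+x$ for some $j$. Since $|\zeta_j|^2\ge(\re\zeta_j)^2\ge\re(\zeta_j^2)$ and $I$ is continuous, letting $\delta\downarrow0$ gives both lower bounds. Theorem \ref{main} is proved. \qed

\subsection{Proof of Theorem \ref{iff}}
Sufficiency has been proved, because we worked under \eqref{hyp}. Suppose now that $\lambda>0$ and that \eqref{sharp} fails at some $u\in\F$. Tilt the entry law by $e^{\beta\re\bar u\xi}$. Let $\mu$ be the mean of the tilted law, and $h\ge0$ its relative entropy with respect to the original law. Then
$$h=\beta\re\bar u\mu-\log\E e^{\beta\re\bar u\xi}<\beta\Big(\re\bar u\mu-\frac{|u|^2}2\Big)\le\frac\beta2|\mu|^2.$$
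In particular $\mu\ne0$.

Let $R\ge1$ and $r=\lfloor\sqrt{Rn}\rfloor$. Give the tilted law to the entries in the upper left $r\times r$ blocks of both $\Phi$ and $\Xi$. Each matrix is then $\mu r\,fg^*$, for the same unit vectors $f,g$, plus a centered matrix. With tilted probability tending to one, the centered matrices have norm at most $C\sqrt n$, where $C$ does not depend on $R$. Hence
$$\Xi^*\Phi=|\mu|^2r^2gg^*+\Delta,\qquad\|\Delta\|\le C_1n\sqrt R.$$
The first term is Hermitian. So for $0\le s\le1$, the spectrum of $|\mu|^2r^2gg^*+s\Delta$ lies within $\|\Delta\|$ of $\{0,|\mu|^2r^2\}$. For large $R$ these two discs are disjoint, and by continuity in $s$ the second contains an eigenvalue of $\Xi^*\Phi$. Thus, with tilted probability tending to one,
$$\lambda_n\max_j|\zeta_j|^2\ge x_R:=\lambda\big(|\mu|^2R-2C_1\sqrt R\big).$$

By the law of large numbers, the log-likelihood ratio is $2Rhn+o(n)$ in tilted probability. So the original probability of this event is at least $e^{-2Rhn-o(n)}$. On the other hand, $\theta(x)\to1/\lambda$ and $p(x)\to0$ as $x\to\infty$. Therefore
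$$\frac{\beta I(x_R)}{2R}\longrightarrow\beta|\mu|^2>2h\qquad(R\to\infty).$$
Since $x_R$ takes all sufficiently large values, the theorem follows. \qed

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{det}]
\emph{Step 1: limiting moments.} For real entries this limit is in \cite{BBD}; we include the short argument. Let $f,g\in\mathbb R^2$ be unit vectors with $g^*f=\tau$, and put $Z=fg^*$. We claim that, for $e_1,\dots,e_r\in\{1,*\}$,
\begin{equation}\label{mom}
\frac1n\E\Tr(M^{e_1}\cdots M^{e_r})\longrightarrow\sum_\pi\prod_{S\in\pi}\lambda^{|S|-2}\Tr\Big(\prod_{l\in S}Z^{e_l}\Big).
\end{equation}
The sum is over the non-crossing partitions of $\{1,\dots,r\}$ without singletons, and the inner product is taken in increasing order.

Expand each factor as a sum over rows, and let $\pi$ record which row indices coincide. Partitions with a singleton contribute zero. Let $\pi$ have $b\le r/2$ blocks. In the product of the factors $\psi_i^*\phi_i-\tau I_n$ and their adjoints, choose the rank-one part at $r'$ positions, which meet $b'$ blocks. The resulting trace is a sum over closed walks of length $2r'$ in the bipartite graph of rows and columns. A walk contributes only if it uses each of its edges at least twice, so it visits at most $r'+1-b'$ columns.

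Since $\pi$ has no singletons, $r'-b'<r-b$ unless $r'=r$. The top order $n^{r+1-b}$ thus comes only from walks with $r'=r$ that go once around a tree. Such walks exist exactly when $\pi$ is non-crossing. Each edge contributes a covariance, equal to $\tau$ or $1$, and these multiply to the traces in \eqref{mom}. The normalization is $m^bn^{r-b}(nm)^{-r/2}=\lambda_n^{r-2b}\le1$. This proves \eqref{mom}.

\emph{Step 2: the limiting determinant.} Consider the full Fock space over $\mathbb C^{2\times2}$ with the Hilbert--Schmidt inner product, and let $\Omega$ be the vacuum. Let $\ell(\cdot)$ be the creation operator, and let $\Gamma$ multiply the first tensor factor on the left by $Z$, with $\Gamma\Omega=0$. By \cite[Lecture 13]{NS}, the right side of \eqref{mom} is the vacuum $*$-moment of
$$w=\ell(Z)+N,\qquad N=\ell(Z^*)^*+\lambda\Gamma.$$
The vacuum state is tracial on $C^*(1,w)$, since it is a limit of traces.

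Because $Z^2=\tau Z$, we have $N\ell(Z)=\tau^2+\lambda\tau\ell(Z)$. For $z=\lambda\tau+s+\tau^2/s$ this gives
\begin{equation}\label{factor}
z-w=(s+\lambda\tau-N)\big(1-\ell(Z)/s\big).
\end{equation}
Let $|s|>1$. The second factor is invertible, since $\|\ell(Z)\|=1$. For the first, let $u_1,u_2$ be the standard basis of $\mathbb R^2$, and write
$$N=\sum_{j=1}^2R_jS_j^*,\qquad R_j=f_j+\lambda\ell(fu_j^*),\quad S_j=\ell(gu_j^*).$$
The nonzero spectrum of $N$ is that of the operator matrix
$$(S_i^*R_j)_{i,j}=(f_jS_i^*)_{i,j}+\lambda\tau I_2.$$
The first term on the right has norm at most one. So the spectrum of $N$ lies in the closed disc with center $\lambda\tau$ and radius $1$, and the first factor in \eqref{factor} is invertible too.

Since $N\Omega=\ell(Z)^*\Omega=0$, the vacuum expectation of $(z-w)^{-1}$ is $p(z)$. The logarithm of the Fuglede--Kadison determinant \cite{FK} of $z-w$ therefore has differential $\re(p\,dz)$ outside $\mathcal E$. It is $\log|z|+o(1)$ at infinity, so it equals $U(z)$.

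Let $\cL=w\otimes I_k-1\otimes T^{\mathsf T}$. Let $D(T,\gamma)$ be the value of the vacuum state, tensored with $\Tr$, on $\log(\cL^*\cL+\gamma)$. After a unitary change of basis in $\mathbb C^k$, the operator $\cL$ is triangular with invertible diagonal entries $w-z_i$. So it is invertible. Conjugation by scalar diagonal matrices preserves its determinant and makes its off-diagonal entry arbitrarily small. Hence $D(T,\gamma)\downarrow2\sum_iU(z_i)$ as $\gamma\downarrow0$.

By \eqref{mom}, the mean spectral distribution of $\cL_T^*\cL_T$ converges in moments to that of $\cL^*\cL$, which has compact support. It follows that $\E D_n(T,\gamma)\to D(T,\gamma)$.

\emph{Step 3: concentration.} Write $D_n=D_n(T,\gamma)$. By Markov's inequality, it suffices to prove that $\|D_n-\E D_n\|_{L^n}\to0$. Index the $2nm$ entries of $\Phi$ and $\Xi$ as $X_e$. Let $D_n^e$ be obtained by replacing $X_e$ with an independent copy $X_e'$. The moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM} gives
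\begin{equation}\label{ES}
\|D_n-\E D_n\|_{L^n}^2\le Cn\Big\|\sum_e(D_n-D_n^e)^2\Big\|_{L^{n/2}}.
\end{equation}

As a function of $M$, the gradient of $D_n$ has operator norm at most $C/n$. Its second derivative in a direction $\Delta$ is at most $C\|\Delta\|_{\HS}^2/n$ in absolute value. Both bounds hold for all $M$, with $C$ depending on $\gamma$. By the chain rule,
$$\sum_e|\nabla_eD_n|^2\le C\,\frac{\|\Phi\|^2+\|\Xi\|^2}{n^2m}.$$

Let $d_e=|X_e|+|X_e'|$ and $K\ge1$. With sums over the $2n$ entries in row $i$, put
$$r_i^2=\frac1n\sum_ed_e^2,\qquad s_i=\frac1n\sum_ed_e^2\mathbf 1_{d_e>K}\le r_i^2.$$
Resampling an entry $e$ in row $i$ changes $M$ by a matrix of rank at most two and norm at most $Cd_er_i/\sqrt m$. Hence
$$|D_n-D_n^e|\le\frac{Cd_er_i}{n\sqrt m}.$$
When $d_e\le K$, Taylor's formula also gives
$$|D_n-D_n^e|\le K|\nabla_eD_n|+\frac{CK^2}{n\sqrt{nm}}+\frac{CK^2r_i^2}{nm}.$$
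Use the first bound for $d_e>K$ and the second for $d_e\le K$. By the Cauchy--Schwarz inequality,
\begin{multline*}
n\sum_e(D_n-D_n^e)^2\le\frac{CK^4}n\Big(1+\frac{\|\Phi\|^2+\|\Xi\|^2}m+\frac1m\sum_ir_i^4\Big)\\
+C\Big(\frac1m\sum_ir_i^6\Big)^{1/2}\Big(\frac1m\sum_is_i\Big)^{1/2}.
\end{multline*}
By the norm bound in Section 2 and Bernstein's inequality, $(\|\Phi\|^2+\|\Xi\|^2)/m$ and $r_i^2$ are bounded in $L^{2n}$. Bernstein's inequality also gives
$$\Big\|\frac1m\sum_is_i\Big\|_{L^n}\le2\max_e\E\big[d_e^2\mathbf 1_{d_e>K}\big]+\frac C{\sqrt m}.$$
Letting $n\to\infty$ and then $K\to\infty$, we see that the right side of \eqref{ES} tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{block}]
\emph{Step 1: a Gaussian tilt.} Let $g_1,g_2,g_3$ be independent standard Gaussians in $\F$, and set
$$F_1=\overline{(\tau g_1+\sigma g_2)}\,g_1-\tau,\qquad F_2=\bar g_3g_1.$$
Let $h_\lambda(u)=\lambda^{-2}\big((1+\lambda u)\log(1+\lambda u)-\lambda u\big)$ for $\lambda>0$, and $h_0(u)=u^2/2$. We construct a continuous centered function $F=F(g_1,g_2,g_3)$ with $1+\lambda F>0$ such that
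\begin{equation}\label{four}
\begin{gathered}
\E FF_1=x,\qquad\E FF_2=-d,\qquad\E(1+\lambda F)|g_1|^2=t,\\
\E h_\lambda(F)=\frac\beta2\Big(\mathcal H+\frac{d^2}t\Big).
\end{gathered}
\end{equation}

If $\lambda=0$, take $F=\beta\re(\theta F_1-dF_2)$. Here $t=1$, $\theta=x/(1+\tau^2)$ and $\mathcal H=x^2/(1+\tau^2)$. Then \eqref{four} follows from $\operatorname{Var}|g_1|^2=2/\beta$ and $\E(\re\bar g_2g_1)^2=1/\beta$.

If $\lambda>0$, let $1+\lambda F$ be the density, relative to the standard Gaussian law, of the following law. The variable $g_1$ is centered Gaussian with variance $t$. Given $g_1$, the variables $g_2,g_3$ are independent Gaussians with variance $1$ and means $\sigma\lambda\theta g_1$ and $-\lambda dg_1/t$. Under this law, $F_1$ has mean $t(\tau+\sigma^2\lambda\theta)-\tau=\lambda x$ by Lemma \ref{rate}, and $F_2$ has mean $-\lambda d$. This gives the first three identities. The relative entropy of this law is
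$$\lambda^2\,\E h_\lambda(F)=\frac\beta2\Big(t-1-\log t+\sigma^2\lambda^2\theta^2t+\frac{\lambda^2d^2}t\Big).$$
Lemma \ref{rate}(1) gives $t-1=t\omega(\theta)-\lambda^2$, and hence
$$\lambda^{-2}(t-1)+\sigma^2\theta^2t=2\theta y/\lambda-1.$$
Together with $\lambda^{-2}=1+\alpha$, this proves the last identity.

Fix $\gamma>0$. If $\lambda>0$, truncate $1+\lambda F$ from above and below and renormalize it. If $\lambda=0$, truncate $F$ and recenter it. By dominated convergence, we get a bounded continuous centered function, still called $F$, such that $\inf(1+\lambda F)>0$ and \eqref{four} holds up to errors of at most $\gamma$.

\emph{Step 2: tilting the rows.} All limits below hold along arbitrary sequences $(a,e)$ satisfying the assumptions, so they are uniform. By Lyapunov's central limit theorem, $(\phi a,\chi a,\psi e)$ converges in law to $(g_1,g_2,g_3)$. Let
$$F_n=F(\phi a,\chi a,\psi e)-\E F(\phi a,\chi a,\psi e).$$
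Tilt each of the $N$ rows by the density $1+\lambda_nF_n$, which is bounded above and away from zero for large $n$. Write $\widetilde\E$ for the tilted expectation.

Under the tilted law, the log-likelihood ratio is a sum of $N$ i.i.d.\ terms of size $O(\lambda_n)$. Its variance is $O(n)$, and its mean is
$$N\lambda_n^2\,\E h_{\lambda_n}(F_n)=\frac nB\big(\E h_\lambda(F)+o(1)\big).$$
So an event whose tilted probability tends to one has original probability at least
\begin{equation}\label{cost}
\exp\Big(-\frac{\beta n}{2B}\Big(\mathcal H+\frac{d^2}t\Big)-\gamma n-o(n)\Big).
\end{equation}

\emph{Step 3: the mean of $W$.} Since $\E\psi^*\phi a=\tau a$, for every unit vector $f$ we have
$$f^*\widetilde\E W=\frac Nm\,\E\big[F_n\,\overline{\psi f}\,\phi a\big].$$
For $f=a$ and $f=e$, the last expectation converges to $\E FF_1$ and $\E FF_2$ respectively.

We show that it tends to zero if $f\perp a,e$. Let $J=\{j:|f_j|>\sqrt{w_n}\}$, and split $f=f_J+f_{J^c}$ accordingly. Since $|J|\le1/w_n$, the restrictions of $a$ and $e$ to $J$ have norm at most $\sqrt{w_n}$. Deleting these coordinates changes $F_n\,\phi a$ by $o(1)$ in $L^2$, and makes it independent of the centered variable $\psi f_J$. So $f_J$ contributes $o(1)$. The vector $f_{J^c}$ has uniformly small coordinates and is asymptotically orthogonal to $a$ and $e$. By the central limit theorem, $\psi f_{J^c}$ is asymptotically independent of $(\phi a,\chi a,\psi e)$. By uniform integrability, $f_{J^c}$ also contributes $o(1)$. Thus, in the Euclidean norm,
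$$\widetilde\E W=\frac1B\big((\E FF_1)\,a+(\E FF_2)\,e\big)+o(1).$$

\emph{Step 4: the fluctuation of $W$.} Write $W-\widetilde\E W=\sum_{i\le N}W_i$, where the $W_i$ are i.i.d.\ and centered under the tilted law. The tilt is bounded, so $\widetilde\E|f^*W_i|^4\le C/(nm)^2$ for all unit vectors $f$. Therefore
$$\widetilde\E\Big|f^*\sum_iW_i\Big|^4\le\frac C{n^2}.$$
Take $f=a$ and $f=e$, and take a union bound over the coordinate vectors. It follows that the components of $\sum_iW_i$ along $a$ and $e$, as well as its supremum norm, tend to zero in tilted probability.

Since $\|\psi\|^2/n\to1$ in every $L^q$, we have $m\widetilde\E\|W_i\|^2\to\E(1+\lambda F)|g_1|^2$. Moreover,
$$\widetilde\E\|W_i\|^4\le\frac C{m^2},\qquad\widetilde\E|W_1^*W_2|^2\le\frac C{nm^2}.$$
So $\|\sum_iW_i\|^2$ has variance $O(1/n)$, and it converges in tilted probability to $B^{-1}\E(1+\lambda F)|g_1|^2$.

By Steps 3 and 4, the sum of the four errors in the lemma is at most $4\gamma$ with tilted probability tending to one. Apply \eqref{cost}, and let $\gamma$ tend to zero sufficiently slowly with $n$.
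\end{proof}

\end{document}
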